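# A TWO-SCALE PROJECTION AND CONTRACTION METHOD OF COMPLEXITY $\tilde O(\kappa^{3/2})$ FOR SOLVABLE MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection and contraction (PC) method converges linearly for monotone linear complementarity problems. Its rate, however, depends on the vector $q$ and can be arbitrarily bad for a fixed $2\times2$ matrix. We give a matrix-free method without this defect. Let $M$ be positive semi-definite with $\|M\|\le1$, and let $\kappa\ge1$ bound the norms of the pseudo-inverses of its principal submatrices. For every solvable problem, in exact arithmetic, the method reaches relative residual $\varepsilon$ with $\kappa^{3/2}\,\mathrm{polylog}(\kappa/\varepsilon)$ matrix-vector products and projections. The power of $\kappa$ drops to $1$ for a class of matrices that covers convex quadratic programming, and to $1/2$ for symmetric $M$. These two powers are optimal. Corresponding bounds hold when the sign constraints are replaced by arbitrary separable convex terms.

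## 1. Introduction

Let $M$ be a real $l\times l$ matrix with $u^TMu\ge0$ for all $u$, scaled so that $\|M\|\le1$. Split $L=\{1,\dots,l\}$ into sets $I$ and $F$, and let $q\in R^l$. We consider the generalized linear complementarity problem

$$\text{(GLCP)}\qquad \begin{cases}u_i\ge0,\quad (Mu+q)_i\ge0,\quad u_i(Mu+q)_i=0,& i\in I,\\ (Mu+q)_i=0,& i\in F.\end{cases}\tag{1}$$

Its residual is $e(u)=u-P_\Omega[u-(Mu+q)]$, where $P_\Omega$ is the projection on $\Omega=\{u\mid u_i\ge0,\ i\in I\}$.

The PC method of He [11,12] solves (1) by projections and by products with $M$ and $M^T$. The paper [12] closes with the observation that the method can be very slow on small problems, and leaves the remedy open. One cause is an ill-conditioned matrix, which also slows down the solution of linear equations. A second cause is peculiar to complementarity. Linear convergence rests on an error bound [17] whose constant depends on $q$, and a bound uniform in $q$ exists only for special matrices [16]. In Section 5 the PC method needs of order $1/\varepsilon$ iterations for an orthogonal $2\times2$ matrix.

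The restarted primal-dual methods for linear programming [2,13] and for convex quadratic programming [15] depend optimally on such error-bound constants, but these constants still involve $q$. Cole, Hertrich, Tao and Végh [6], adapting the variable fixing of Tardos [21], reduced the dependence on the data vectors to a logarithm for box-constrained linear programs. Their bound is cubic in a circuit imbalance of the constraint matrix and contains powers of the dimensions. We know of no published matrix-free bound for the general problem (1) that is polylogarithmic in the accuracy and uniform in both $q$ and the dimension.

In this paper we prove such a bound in terms of

$$\kappa(M)=\max\Big\{1,\ \max_{F\subset B\subset L}\|M_{BB}^{+}\|\Big\}.\tag{2}$$

This number measures the worst of the linear systems to which (1) reduces once its active set is known. For every solvable problem we obtain $\|e(u)\|\le\varepsilon\|q\|$ in $\tilde O(\kappa(M)^{3/2})$ steps. We call $M$ a *saddle matrix* if, for some splitting $L=L_1\cup L_2$,

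$$M=\begin{pmatrix}P&-C^T\\ C&Q\end{pmatrix},\qquad x^TPx=0\Rightarrow Px=0,\qquad x^TQx=0\Rightarrow Qx=0.\tag{3}$$

One block may be empty. The class contains the symmetric positive semi-definite matrices, the nonsymmetric positive definite ones, and the matrices of linear and convex quadratic programming. For saddle matrices $\tilde O(\kappa(M))$ steps suffice, and for symmetric ones $\tilde O(\kappa(M)^{1/2})$. Up to logarithms, these two bounds are already necessary for linear equations.

The method simulates very long proximal steps by short proximal steps for auxiliary problems. The general bound rests on two facts. First, the fine structure of the problem around an approximate solution can be amplified by any factor while its long proximal steps are nearly preserved. Second, the regularized solution map has curl bounded in terms of $\kappa(M)$. This permits the acceleration known from convex minimization, although (1) has no objective function.

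Section 2 collects the required properties of $M$. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 contains examples and lower bounds, and Section 6 some closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $^+$ denotes the pseudo-inverse. We put $S=(M+M^T)/2$, $K=(M-M^T)/2$ and $\|x\|_S^2=x^TSx$. The submatrix with rows $E$ and columns $J$ is $M_{EJ}$. Subvectors and submatrices are bordered with zeros when necessary. The identity is $\mathrm{Id}$, and $\psi^*$ is the convex conjugate of $\psi$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(2\kappa/\varepsilon)$.

## 2. Theoretical Background

We treat the more general problem

$$0\in T(u):=Mu+q+\partial\theta(u),\qquad \theta(u)=\sum_{i\in I}\theta_i(u_i),\tag{4}$$

where the $\theta_i$ are closed proper convex functions on $R$. Problem (1) is the case where $\theta$ is the indicator of $\Omega$. The operator $T$ is maximal monotone. We assume that its set of zeros $\Omega^*$ is nonempty.

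A *pair* is an element $(a,b)\in R^l\times R^l$ with $b_F=0$, and its *defect* is $Ma+b$. A pair is

- *null* if its defect is zero,
- *concordant* if $a_ib_i\ge0$ for all $i$,
- *complementary* if $a_ib_i=0$ for all $i$.

We write $(\bar a,\bar b)\sqsubseteq(a,b)$ if, for each $i\in I$, $\bar a_i$ lies between $0$ and $a_i$, and $\bar b_i$ lies between $0$ and $b_i$. A concordant null pair satisfies $0\le\bar a^T\bar b=-\|\bar a\|_S^2$, and therefore

$$S\bar a=0,\qquad M^T\bar a=K^T\bar a=\bar b.\tag{5}$$

Let $\chi(M)$ be the least $\chi\ge1$ such that every concordant pair $(a,b)$ admits a null pair with

$$(\bar a,\bar b)\sqsubseteq(a,b),\qquad\|a-\bar a\|\le\chi\|Ma+b\|.\tag{6}$$

This is a constant of Hoffman type [14]. Sign-preserving decompositions like (6) are a classical tool in linear programming [7].

For $D=\mathrm{diag}(d_i)$ with $d_i\in[0,\infty]$, the relation $b=Da$ will mean that $b_i=d_ia_i$ if $d_i<\infty$, and $a_i=0$ otherwise. The first lemma is a variant, for singular matrices, of a device used for P-matrices (compare [4]).

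**Lemma 1.** *Let $\mu>0$ and $d_i=0$ for $i\in F$. There is a matrix $X$ such that $Ma+\mu a+b=p$ and $b=Da$ imply $a=Xp$. It is a convex combination of matrices*

$$X_B=\mu^{-1}\Pi_B+Y_B,\qquad \{i\mid d_i=0\}\subset B\subset\{i\mid d_i<\infty\},\tag{7}$$

*where $\Pi_B$ is the orthogonal projector on $\ker M_{BB}$ and $\|Y_B\|\le\kappa(M)$.*

*Proof.* Let $E=\{i\mid d_i<\infty\}$, $N=M_{EE}+\mu\,\mathrm{Id}$ and $X=(N+D_{EE})^{-1}$. With $c_B=\prod_{i\in E\setminus B}d_i$, expansion in the $d_i$ gives

$$\det(N+D_{EE})=\sum_{B\subset E}c_B\det N_{BB},\qquad \mathrm{adj}(N+D_{EE})=\sum_{B\subset E}c_B\,\mathrm{adj}\,N_{BB}.$$

The principal minors of $N$ are positive. Hence $X$ is a convex combination of the matrices $X_B=N_{BB}^{-1}$ with $c_B>0$, where $X_\emptyset=0$.

Since $M_{BB}$ is positive semi-definite, it has the same kernel as its transpose. So it maps the orthogonal complement of this kernel into itself. On that complement, $\|N_{BB}x\|\ge\|M_{BB}x\|\ge\|x\|/\kappa(M)$. This gives (7). ∎

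For a pair $(a,b)$ let $J=F\cup\mathrm{supp}\,a$ and $E=\{i\mid b_i=0\}$. We call the pair *basic* if $a$ is orthogonal to $\ker M_{EJ}$.

**Lemma 2.** *Every pair $(a,b)$ is the sum of a null pair $(\bar a,\bar b)\sqsubseteq(a,b)$ and a convex combination of basic pairs with the same defect as $(a,b)$. On $I$, every nonzero entry of these basic pairs has the sign of the corresponding entry of $(a,b)$.*

*Proof.* The pairs with this defect and this sign property form a polyhedron $\mathcal P$. Its lineality space is $\mathcal L=\{(x,0)\mid\mathrm{supp}\,x\subset F,\ Mx=0\}$. Thus $(a,b)$ is a recession direction of $\mathcal P$ plus a convex combination of vertices of $\mathcal P\cap\mathcal L^\perp$. Both summands have the sign property, so the first is a null pair $\sqsubseteq(a,b)$.

Let $(a',b')$ be a vertex, with index sets $J$ and $E$, and let $x\in\ker M_{EJ}$. Write $x=x'+x''$ with $(x',0)\in\mathcal L^\perp$ and $(x'',0)\in\mathcal L$. For small $t$, both points $(a',b')\pm t(x',-Mx')$ lie in $\mathcal P\cap\mathcal L^\perp$. Hence $x'=0$ and $x^Ta'=0$. ∎

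**Lemma 3.** *A basic complementary pair with defect $p$ satisfies $\|a\|\le\kappa(M)\|p\|$.*

*Proof.* Here $J\subset E$. Choose $B$ with $J\subset B\subset E$ for which $Z_B=\ker M_{BB}$ has least dimension. Let $x\in Z_B$. Then $Sx=0$, so $x^TMx'=-x'^TMx$ for all $x'$.

Suppose that $(Mx)_i\ne0$ for some $i\in E\setminus B$. Every $x'\in Z_{B\cup\{i\}}$ satisfies $0=x^TMx'=-x'_i(Mx)_i$. So $Z_{B\cup\{i\}}$ is a subspace of $Z_B$ that does not contain $x$, contrary to the choice of $B$.

Suppose next that $x_i\ne0$ for some $i\in B\setminus J$. Every $x'\in Z_{B\setminus\{i\}}$ satisfies $0=x'^TMx=-x_i(Mx')_i$. So $Z_{B\setminus\{i\}}$ is a proper subspace of $Z_B$, which is again impossible.

It follows that $Z_B\subset\ker M_{EJ}$, and so $a\perp Z_B$. Since $M_{BB}a_B=p_B$, we obtain $a=M_{BB}^+p_B$. ∎

The *common part* $m=m(a,b)$ of a concordant pair is defined by $m_i=\mathrm{median}\{a_i,b_i,0\}$. The pair $(a-m,b-m)$ is complementary.

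**Theorem 1.** *Write $\kappa=\kappa(M)$.*

(i) *For every concordant pair $(a,b)$ with defect $p$ and common part $m$, there is a null pair $(\bar a,\bar b)\sqsubseteq(a-m,b-m)$ with $\|a-\bar a\|\le11\kappa^2\|p\|$. In particular, $\chi(M)\le11\kappa^2$.*

(ii) *If $M$ is a saddle matrix, then $\chi(M)\le\sqrt2\,\kappa$.*

(iii) *If* (1) *is solvable, it has a solution of norm at most $\kappa\|q\|$.*

*Proof.* (i) The pair $(a-m,b-m)$ has defect $p-Mm-m$. Lemmas 2 and 3 give a null pair $(\bar a,\bar b)\sqsubseteq(a-m,b-m)$ with $\|a-m-\bar a\|\le\kappa(\|p\|+2\|m\|)$. Put $\alpha=a-\bar a$ and $\beta=b-\bar b$. Then $\alpha_i\beta_i\ge m_i^2$ and $M\alpha+\beta=p$, so $\|m\|^2\le\alpha^T\beta\le\alpha^Tp$. Consequently

$$\|\alpha\|\le\kappa\|p\|+3\kappa\sqrt{\|\alpha\|\,\|p\|}.$$

As $\kappa\ge1$, this gives $\|\alpha\|\le\frac14(3+\sqrt{13})^2\kappa^2\|p\|\le11\kappa^2\|p\|$.

(ii) By Lemma 2, it suffices to show $\|a\|\le\sqrt2\kappa\|p\|$ for a basic concordant pair with defect $p$. Put $d_i=0$ on $F$, and $d_i=b_i/a_i$ if $a_i\ne0$. For the remaining indices put $d_i=0$ if $i\in E\cap L_2$, and $d_i=\infty$ otherwise. Then $b=Da$, and every set $B$ in (7) satisfies $B\cap L_1\subset J$ and $E\cap L_2\subset B$.

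Let $x=(x_{(1)},x_{(2)})\in\ker M_{BB}$. From $x^TMx=0$ we get $Px_{(1)}=0$ and $Qx_{(2)}=0$. Hence $M(x_{(1)},0)=(0,(Mx)_{(2)})$, which vanishes on $E$. So $(x_{(1)},0)\in\ker M_{EJ}$, and $a_{(1)}^Tx_{(1)}=0$. We have shown that $\Pi_B(a_{(1)},0)=0$. By Lemma 1,

$$\|a_{(1)}\|^2=(a_{(1)},0)^TX(p+\mu a)\le\kappa\|a_{(1)}\|\,\|p+\mu a\|.$$

Letting $\mu\to0$ gives $\|a_{(1)}\|\le\kappa\|p\|$. Exchanging the blocks gives the same bound for $a_{(2)}$.

(iii) A solution $u$ gives a complementary pair $(u,-Mu-q)$ with defect $-q$. Each of its basic pairs from Lemma 2 again gives a solution, and Lemma 3 applies. ∎

The large term in (7) is symmetric. The regularized solution map is therefore almost a gradient, uniformly in $\mu$.

**Theorem 2.** *Let $\mu>0$. Put*

$$U(p)=(T+\mu\,\mathrm{Id})^{-1}(p)-(T+\mu\,\mathrm{Id})^{-1}(0),\qquad\Phi(p)=\int_0^1p^TU(sp)\,ds.$$

*Then $0\le\Phi(p)\le\|p\|^2/(2\mu)$, and for all $p,p'$,*

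$$\Phi(p')\ge\Phi(p)+U(p)^T(p'-p)-\kappa(M)\|p\|\,\|p'\|.\tag{8}$$

*Proof.* The map $U$ is monotone and $1/\mu$-Lipschitz, which gives the bounds on $\Phi$. Consider the Lipschitz functions

$$a(s,t)=(T+\mu\,\mathrm{Id})^{-1}(sp+tp'),\qquad b(s,t)=sp+tp'-Ma-\mu a-q\in\partial\theta(a).$$

They are differentiable almost everywhere. At such a point the differentials $da_i$ and $db_i$ are linear forms on $R^2$ with nonnegative product, because $\partial\theta_i$ is monotone. So either $da_i=0$, or $db_i$ is a nonnegative multiple of $da_i$. Also $db_F=0$. Hence $db=D\,da$ for a single $D$ as in Lemma 1, and

$$\partial a/\partial s=Xp,\qquad\partial a/\partial t=Xp'.$$

By (7), $|p'^TXp-p^TXp'|\le2\kappa(M)\|p\|\|p'\|$. Green's formula on the triangle $s,t\ge0$, $s+t\le1$ now gives

$$\Big|\Phi(p)+\int_0^1(p'-p)^TU(p+t(p'-p))\,dt-\Phi(p')\Big|\le\kappa(M)\|p\|\,\|p'\|.$$

By monotonicity, the integral is at least $U(p)^T(p'-p)$. ∎

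## 3. The New Algorithm and its Relation to the PC Method

A *step* consists of a bounded number of products with $M$ and $M^T$, a bounded number of proximal maps of positive multiples of $\theta$, and $O(l)$ arithmetic operations. For problem (1) the proximal maps are projections on $\Omega$.

Let $J_\lambda=(\mathrm{Id}+\lambda T)^{-1}$ and $0<\zeta<1$. We call $(u,r)$ a *$\zeta$-approximation* of $J_\lambda(w)$ if

$$r\in T(u),\qquad\|u+\lambda r-w\|\le\zeta\|w-J_\lambda(w)\|.\tag{9}$$

Here $u=J_\lambda(u+\lambda r)$, and both $J_\lambda$ and $\mathrm{Id}-J_\lambda$ are nonexpansive. Hence

$$\max\big\{\|u-J_\lambda(w)\|,\ \|\lambda r-(w-J_\lambda(w))\|\big\}\le\zeta\|w-J_\lambda(w)\|.\tag{10}$$

We use two routines to compute such approximations. The first applies to a positive semi-definite matrix of any norm. The norms that appear in it may be replaced by upper bounds.

**Routine 1.** Put $\tau=(1+2\lambda\|S\|+2\lambda^2\|K\|^2)^{-1/2}$ and $z^0=x^0=w$. For $j=0,1,\dots$, set $\hat x^j=(x^j+\tau z^j)/(1+\tau)$ and

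$$\tilde z^j=\arg\min_v\Big\{\lambda\theta(v)+\tfrac12\|v-w\|^2+\lambda v^T(S\hat x^j+Kz^j+q)+\tfrac1{2\tau}\|v-z^j\|^2\Big\},\tag{11}$$

$$e^j=z^j-\tilde z^j,\qquad z^{j+1}=z^j-\Big(\mathrm{Id}+\frac{\tau\lambda}{1+\tau}K^T\Big)e^j,\qquad x^{j+1}=\frac{x^j+\tau\tilde z^j}{1+\tau}.\tag{12}$$

Stop as soon as $(1+\tau)^{j/2}\ge6/(\tau^3\zeta)$. Return $u=\tilde z^j$ and the vector $r$ defined by

$$u+\lambda r-w=e^j/\tau+\lambda S(\tilde z^j-\hat x^j)-\lambda Ke^j.\tag{13}$$

**Routine 2** (for $\lambda\ge\kappa\ge\kappa(M)$). Put $\mathcal T(v)=T(v)+(v-w)/\lambda$, $N=\lceil6\sqrt{\lambda/\kappa}\,\rceil$, $t_j=\kappa j^2/4$ and $h_j=t_j-t_{j-1}$. A *cycle* started at $v^0=z^0$ does the following for $j=1,\dots,N$:

- set $w^j=(t_{j-1}v^{j-1}+h_jz^{j-1})/t_j$;
- by Routine 1, compute a $\frac13$-approximation $(v^j,p^j)$ of $(\mathrm{Id}+4\kappa\mathcal T)^{-1}(w^j)$;
- set $z^j=z^{j-1}-h_jp^j$.

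Perform $1+\lceil\log_2(\lambda/\zeta)\rceil$ cycles. Start the first at $w$, and each later one at the preceding $v^N$. Return $u=v^N$ and $r=p^N-(v^N-w)/\lambda$.

The cost of both routines grows like a power of $\lambda$. For $\lambda$ above a threshold $\lambda_0$ we replace them by a *predictor*, whose cost does not depend on $\lambda$. It uses a known approximate solution $y$ with $r\in T(y)$. Put

$$\psi(a)=\theta(y+a)-\theta(y)-(r-My-q)^Ta,\qquad G=\partial\psi.$$

Then $\psi$ has the same separable form as $\theta$. All $\psi_i$ and $\psi_i^*$ are nonnegative and vanish at $0$, and

$$T(y+a)=r+Ma+G(a).$$

We identify $G$ with its graph, which consists of concordant pairs. For $A\ge1$ the *amplified graph* is

$$G_A=\big\{(a+(A-1)m,\ b+(A-1)m)\ \big|\ (a,b)\in G,\ m=m(a,b)\big\}.\tag{14}$$

Amplification multiplies the common part by $A$ and leaves the complementary part unchanged.

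The graph $G_A$ is separable. It is monotone, because $m_i$ is nondecreasing along the curve $G_i$. To evaluate $(\mathrm{Id}+\sigma G_A)^{-1}(v)$ for $\sigma>0$, we must solve

$$a+\sigma b+\nu m=v,\qquad(a,b)\in G,\qquad\nu=(A-1)(1+\sigma).$$

Componentwise, the left side is whichever of $(1+\nu)a+\sigma b$ and $a+(\sigma+\nu)b$ is nearer to zero. Both expressions increase strictly along $G_i$. So we equate each of them to $v$, which takes two proximal maps, and keep for each $i$ the solution farther from the origin. In particular $G_A$ is maximal monotone. It is therefore the subdifferential of a function of the same form as $\theta$ [20, Section 24].

Given $c$ and $\lambda\ge2\lambda_0$, each of the following predictors returns an estimate of $J_\lambda(c)$. The constants $\eta$ and $\lambda_0$ are fixed in the algorithm below.

**Predictor I.** Put $A=\lambda/\lambda_0$ and $T_A(a)=Ma+Ar+G_A(a)$. By Routine 2, compute an $\eta$-approximation of $(\mathrm{Id}+\lambda_0T_A)^{-1}(c-y)$. If $x$ is the computed point, return $y+x$.

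**Predictor II.** Put $s=\sqrt{\lambda_0\chi}/\lambda$ and define on $R^{2l}$ the monotone operator

$$\hat T\begin{pmatrix}x\\ z\end{pmatrix}=\begin{pmatrix}\lambda_0S&\lambda sK\\ \lambda sK&0\end{pmatrix}\begin{pmatrix}x\\ z\end{pmatrix}+\begin{pmatrix}\lambda r\\0\end{pmatrix}+\lambda\,\partial\big[\psi(x)+\psi(sz)\big].$$

By Routine 1, compute an $\eta$-approximation of $(\mathrm{Id}+\hat T)^{-1}(c-y,0)$. If $(x,z)$ is the computed point, return $y+x$.

**Two-Scale PC Algorithm**

*Step 0.* Let $u^0\in R^l$, $R>0$ and $0<\varepsilon<1$ be given. Put $n=\lceil\log_2(2/\varepsilon)\rceil$ and $\eta=1/(16\sqrt n)$. Set

$$\lambda_0=128\kappa^2/\eta^2\quad\text{(Version I)},\qquad\lambda_0=20\chi/\eta^2\quad\text{(Version II)}.$$

By Routine 1, compute a $\frac14$-approximation $(y,r)$ of $J_1(u^0)$. Set $\delta:=2R$.

*Step 1.* If $\delta\le\varepsilon R$, return $(y,r)$. Otherwise set $c:=u^0$, and let $\lambda$ be the least of $\lambda_0,2\lambda_0,4\lambda_0,\dots$ with $\lambda\ge8R/\delta$.

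*Step 2.* While $\lambda>\lambda_0$, replace $c$ by the output of Predictor I or II, according to the version, and then halve $\lambda$.

*Step 3.* Replace $(y,r)$ by a $\frac14$-approximation of $J_{\lambda_0}(c)$, computed by Routine 2 in Version I and by Routine 1 in Version II. Halve $\delta$ and go to Step 1.

**Remark.** In Routine 1 the vector $e^j$ plays the part of $e(u)$. The correction (12) uses the PC direction $(\mathrm{Id}+M^T)e$ of [11], with a multiple of $K$ in place of $M$. The separate acceleration of the symmetric part follows [3,5], and we claim no novelty for the rate of this routine. Routine 2 is Güler's scheme [10], with a relative error test as in [18]. What is new is its validity for (4). Predictor II is related to Nesterov's smoothing [19], and Step 2 to recursive regularization [1]. Unlike [12], we do not require the outer iterates to approach $\Omega^*$ monotonically.

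## 4. Convergence Results

The main result is the following.

**Theorem 3.** *Let $M$ be positive semi-definite with $\|M\|\le1$, and let $u^*$ solve* (4) *with $\|u^0-u^*\|\le R$. Assume $\kappa\ge\kappa(M)$ in Version I and $\chi\ge\chi(M)$ in Version II. Then the algorithm returns $y$ and $r\in T(y)$ with*

$$\|r\|\le\varepsilon R,\qquad\|y-u^*\|\le4R.$$

*It stores a bounded number of vectors. With $n=\lceil\log_2(2/\varepsilon)\rceil$, the number of steps is*

$$O\big(\kappa^{3/2}n^{5/2}\log^2(\kappa n)\big)\qquad\text{in Version I},$$

$$O\big(\omega\,n^{5/2}\log(\omega n)\big),\quad\omega=\sqrt\chi+\chi\|K\|,\qquad\text{in Version II}.$$

We first analyse the routines and then the predictors.

**Lemma 4.** *Routine 1 returns a $\zeta$-approximation of $\hat u=J_\lambda(w)$ in $O(\tau^{-1}\log(2/(\tau\zeta)))$ steps. The quantities $V_j=\|z^j-\hat u\|^2+\lambda\|x^j-\hat u\|_S^2$ satisfy*

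$$(1+\tau)V_{j+1}\le V_j-\tfrac12\|e^j\|^2.\tag{15}$$

*Proof.* We measure all points from $\hat u$, omit the index $j$, and mark the index $j+1$ by a prime. The function $\lambda\theta+\frac12\|\cdot-w\|^2$ is 1-strongly convex. So the optimality conditions for $\tilde z$ and $\hat u$ give

$$\tilde z^T(e/\tau-\lambda S\hat x-\lambda Kz)\ge\|\tilde z\|^2.$$

Since $\tilde z^TKz=\tilde z^TKe$ and $2\tilde z^Te=\|z\|^2-\|\tilde z\|^2-\|e\|^2$, this reads

$$(1+2\tau)\|\tilde z\|^2+2\tau\lambda\tilde z^TKe\le\|z\|^2-\|e\|^2-2\tau\lambda\tilde z^TS\hat x.$$

From $z'=\tilde z+\tau\lambda Ke/(1+\tau)$ we obtain

$$(1+\tau)\|z'\|^2\le\|z\|^2-\|e\|^2-2\tau\lambda\tilde z^TS\hat x+\tau^2\lambda^2\|Ke\|^2.$$

From $x'=\hat x-\tau e/(1+\tau)$ we obtain

$$\begin{aligned}(1+\tau)\|x'\|_S^2&=2\hat x^TS(x+\tau\tilde z)-(1+\tau)\|\hat x\|_S^2+\frac{\tau^2}{1+\tau}\|e\|_S^2\\&\le\|x\|_S^2+2\tau\tilde z^TS\hat x+\tau^2\|e\|_S^2.\end{aligned}$$

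Adding $\lambda$ times this inequality to the preceding one proves (15), by the choice of $\tau$.

The optimality condition of (11) shows that (13) defines an element $r\in T(u)$. We have

$$\|e\|\le\sqrt{2V_j},\qquad\tilde z-\hat x=-e+\frac{z-x}{1+\tau},\qquad\lambda\|K\|\le\frac1\tau,\qquad\lambda\|S\|\le\frac1{2\tau^2}.$$

Hence the right side of (13) has norm at most $6\tau^{-2}\sqrt{V_j}$. As $V_0\le\tau^{-2}\|w-\hat u\|^2$, the stopping rule gives (9). ∎

**Lemma 5.** *Routine 2 returns a $\zeta$-approximation of $J_\lambda(w)$ in $O(\sqrt{\lambda\kappa}\,\log(2\kappa)\log(2\lambda/\zeta))$ steps.*

*Proof.* We measure all points from $J_\lambda(w)$, the zero of $\mathcal T$. Apply Theorem 2 with $\mu=1/\lambda$ and with $q-w/\lambda$ in place of $q$. Then $v^j=U(p^j)$ for $j\ge1$. Put $E_j=(p^j)^Tv^j-\Phi(p^j)$. Theorem 2 gives $0\le E_j\le(p^j)^Tv^j$ and, for $j\ge2$,

$$E_j\le E_{j-1}+(p^j)^T(v^j-v^{j-1})+\kappa\|p^j\|\|p^{j-1}\|.$$

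We combine the two upper bounds with weights $h_j$ and $t_{j-1}$, omitting terms with the factor $t_0=0$:

$$t_jE_j\le t_{j-1}E_{j-1}+t_j(p^j)^T(v^j-w^j)+h_j(p^j)^Tz^{j-1}+\kappa t_{j-1}\|p^j\|\|p^{j-1}\|.$$

By (9) and (10) with tolerance $\frac13$, we have $\|v^j+4\kappa p^j-w^j\|\le2\kappa\|p^j\|$. Hence $(p^j)^T(v^j-w^j)\le-2\kappa\|p^j\|^2$. Define

$$W_j=t_j(E_j+\kappa\|p^j\|^2)+\tfrac12\|z^j\|^2.$$

Since $h_j^2\le\kappa t_j$, it follows that

$$W_j-W_{j-1}\le\big(-\kappa t_j+\tfrac12h_j^2+\tfrac12\kappa t_{j-1}\big)\|p^j\|^2-\tfrac12\kappa t_{j-1}\|p^{j-1}\|^2\le0.$$

Next take $p=p^N$ and $p'=\mu v^N$ in (8). Using $\Phi(p')\le\mu\|v^N\|^2/2$ and $\mu\kappa\le1$, we find

$$E_N\ge\tfrac\mu2\|v^N\|^2-\mu\kappa\|p^N\|\|v^N\|\ge\tfrac\mu4\|v^N\|^2-\kappa\|p^N\|^2.$$

Now $t_N\ge9\lambda$ and $W_N\le\frac12\|z^0\|^2$. Therefore $\|v^N\|\le\frac12\|z^0\|$ and $\|p^N\|\le\|z^0\|$. In the last cycle this gives $\lambda\|p^N\|\le\zeta\|w-J_\lambda(w)\|$, which is (9). Each call of Routine 1 takes $O(\kappa\log(2\kappa))$ steps, and the count follows. ∎

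For the predictors we put $\Gamma(a,b)=\psi(a)+\psi^*(b)$. A convex function $f$ with $f(0)=0$ satisfies $f(tx)\le tf(x)$ for $0\le t\le1$. We apply this to each of the nonnegative functions $\psi_i$ and $\psi_i^*$. If $(a,b)\in G$, and if the pairs $(\bar a,\bar b)$, $(\alpha,\beta)$ and their sum are all $\sqsubseteq(a,b)$, we obtain

$$\Gamma(\bar a,\bar b)+\Gamma(\alpha,\beta)\le\Gamma(a,b)=a^Tb.\tag{16}$$

The next theorem is the key to Version I. It says that differently amplified problems are almost monotone with respect to each other. The error does not depend on how far apart the two points are.

**Theorem 4.** *Let $A,A'\ge1$. Let $(\tilde a,\tilde b)\in G_A$ have defect $Ap$, and let $(\tilde a',\tilde b')\in G_{A'}$ have defect $A'p'$. Then*

$$(\tilde a-\tilde a')^T(p-p')\ge-11\,\kappa(M)^2(A+A')\|p\|\,\|p'\|.\tag{17}$$

*Proof.* Let $(\tilde a,\tilde b)$ arise by (14) from $(a,b)\in G$ with common part $m$. Its own common part is $Am$. Theorem 1(i) gives a null pair $(\bar a,\bar b)\sqsubseteq(a-m,b-m)$ with

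$$\|\tilde a-\bar a\|\le11\kappa(M)^2A\|p\|.\tag{18}$$

The pair

$$(\alpha,\beta)=\frac{(\tilde a,\tilde b)-(\bar a,\bar b)}{A}=(m,m)+\frac{(a-m,b-m)-(\bar a,\bar b)}{A}$$

has defect $p$. Since $A\ge1$, the second expression shows that (16) applies. Moreover $Aa_ib_i\le\tilde a_i\tilde b_i$, because amplification multiplies the factor of smaller modulus by $A$ and does not shrink the other. Thus

$$\Gamma(\bar a,\bar b)+\Gamma(\alpha,\beta)\le a^Tb\le\tilde a^T\tilde b/A\le\tilde a^Tp.\tag{19}$$

Make the same construction for the primed pair. By (5) and Young's inequality,

$$\bar a'^Tp=\bar b'^T\alpha+\bar a'^T\beta\le\Gamma(\bar a',\bar b')+\Gamma(\alpha,\beta).$$

Likewise $\bar a^Tp'\le\Gamma(\bar a,\bar b)+\Gamma(\alpha',\beta')$. Adding these and using (19) for both pairs, we get

$$\bar a'^Tp+\bar a^Tp'\le\tilde a^Tp+\tilde a'^Tp'.$$

Hence

$$(\tilde a-\tilde a')^T(p-p')\ge-(\tilde a-\bar a)^Tp'-(\tilde a'-\bar a')^Tp,$$

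and (18) completes the proof. ∎

**Lemma 6.** *Let $\lambda\ge2\lambda_0$, $\|r\|\le\delta$ and $\|c-J_\lambda(c)\|\le\lambda\delta/4$. In either version, the output $c'$ of the predictor satisfies $\|c'-J_\lambda(c)\|\le\eta\lambda\delta$.*

*Proof.* Put $d=c-y$ and $a=J_\lambda(c)-y$. There is $b\in G(a)$ with

$$p:=Ma+b=(d-a)/\lambda-r,\qquad\|p\|\le5\delta/4.$$

We show that the exact resolvent used in the predictor lies within $\eta\lambda\delta/2$ of $a$ in Version I, and of $(a,0)$ in Version II. It then lies within $\lambda\delta/2$ of its argument. By (10), the routine adds an error of at most $\eta\lambda\delta/2$, and the lemma follows.

*Version I.* Let $\tilde a=(\mathrm{Id}+\lambda_0T_A)^{-1}(d)$. It belongs to a pair in $G_A$ with defect $A\tilde p$, where $\tilde p=(d-\tilde a)/\lambda-r$. Thus $\tilde a-a=\lambda(p-\tilde p)$. Theorem 4, with $A'=1$ and $A\ge2$, yields

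$$\lambda\|p-\tilde p\|^2\le\tfrac{33}2\kappa^2A\|p\|\|\tilde p\|.$$

Let $t=\|p-\tilde p\|/\delta$. As $A/\lambda=\eta^2/(128\kappa^2)$, we have $t^2\le\frac16\eta^2(\frac54+t)$. Since $\eta\le1/16$, this forces $t\le\eta/2$, as required.

*Version II.* Let $(x^*,z^*)$ be the exact resolvent. Then $(x^*,sz^*)$ is the saddle point of the convex-concave function

$$\Psi(x,v)=\lambda\big[\psi(x)-\psi(v)+x^T(Kv-p)\big]+\frac{\lambda_0}2\|x\|_S^2+\frac12\|x-a\|^2-\frac{\|v\|^2}{2s^2}.$$

Here we have used $\lambda r-d=-\lambda p-a$. Choose $(\bar a,\bar b)$ as in (6), and put $\alpha=a-\bar a$ and $\beta=b-\bar b$. By (5) and Young's inequality,

$$\Psi(\bar a,sz^*)\le\lambda\big[\Gamma(\bar a,\bar b)-\bar a^Tp\big]+\tfrac12\|\alpha\|^2-\tfrac12\|z^*\|^2.$$

We also have $K\alpha-p=-\beta-S\alpha$. Young's inequality and completion of the square in $\|\cdot\|_S$ give

$$\Psi(x^*,\alpha)\ge-\lambda\Gamma(\alpha,\beta)-\frac{\lambda^2}{2\lambda_0}\|\alpha\|_S^2+\frac12\|x^*-a\|^2-\frac{\lambda^2}{2\lambda_0\chi}\|\alpha\|^2.$$

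The saddle property gives $\Psi(x^*,\alpha)\le\Psi(\bar a,sz^*)$. Further,

$$a^Tb-\bar a^Tp=\alpha^Tp-\|\alpha\|_S^2=\alpha^T\beta\ge0.$$

Together with (16), these relations yield

$$\|x^*-a\|^2+\|z^*\|^2\le\Big(2\lambda\,\alpha^T\beta+\frac{\lambda^2}{\lambda_0}\|\alpha\|_S^2\Big)+\|\alpha\|^2+\frac{\lambda^2}{\lambda_0\chi}\|\alpha\|^2.$$

Because $\lambda\ge2\lambda_0$, the bracket is at most $\lambda^2\alpha^Tp/\lambda_0$. Now use $\|\alpha\|\le\chi\|p\|$ and $\chi\lambda_0\le\lambda^2$. Each of the three terms on the right is then at most $\lambda^2\chi\|p\|^2/\lambda_0$. Their sum is at most

$$\tfrac3{20}\cdot\tfrac{25}{16}(\eta\lambda\delta)^2\le(\eta\lambda\delta/2)^2.\qquad∎$$

*Proof of Theorem 3.* We show by induction that $\|r\|\le\delta$ whenever Step 1 is entered. The inequality $\|w-J_\lambda(w)\|\le\|w-u^*\|$ and (10) give this after Step 0.

Let $(c_i,\ell_i)$, $i=0,\dots,k$, be the successive values of $(c,\lambda)$ in one pass through Steps 1 and 2, so that $\ell_k=\lambda_0$. Since $\delta>\varepsilon R$ and $\lambda_0\ge4$, we have $k\le n$. Put

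$$\sigma_i=J_{\ell_i}(c_i),\qquad g_i=(c_i-\sigma_i)/\ell_i\in T(\sigma_i).$$

We claim that

$$\|g_i\|^2\le\delta^2/64+4i\eta^2\delta^2\le\delta^2/32.\tag{20}$$

For $i=0$ this follows from $\ell_0\ge8R/\delta$. Suppose that (20) holds for some $i<k$. Then Lemma 6 applies, so $h=(c_{i+1}-\sigma_i)/\ell_{i+1}$ has norm at most $2\eta\delta$. Since $\sigma_{i+1}-\sigma_i=\ell_{i+1}(h-g_{i+1})$, monotonicity of $T$ gives

$$(g_{i+1}-g_i)^T(h-g_{i+1})\ge0.$$

Thus $g_{i+1}$ lies in the ball with diameter $[g_i,h]$, and

$$\|g_{i+1}\|\le\tfrac12\|g_i+h\|+\tfrac12\|g_i-h\|\le\big(\|g_i\|^2+\|h\|^2\big)^{1/2}.$$

This proves (20). By (10), Step 3 produces $\|r\|\le\frac54\|g_k\|<\delta/2$, which completes the induction. The algorithm stops after $n$ passes with $\|r\|\le\varepsilon R$.

If $k\ge1$, then $\ell_0\delta<16R$. Resolvents are nonexpansive and fix $u^*$, so in every case

$$\|c_k-u^*\|\le R+\eta\delta\sum_{i<k}\ell_i\le3R.$$

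By (10), $\|y-u^*\|\le\frac54\cdot3R<4R$.

There are at most $n^2$ predictor calls and $n$ executions of Step 3. In Version I, Lemma 5 bounds each of them by $O(\kappa^{3/2}\sqrt n\log^2(\kappa n))$ steps. The lemma applies to $T_A$ because this operator has the form (4) with the same $M$ and $I$.

In Version II, the symmetric and skew-symmetric parts of the matrix in $\hat T$ have norms at most $\lambda_0$ and $\sqrt{\lambda_0\chi}\,\|K\|$. By Lemma 4, a predictor call takes $O(\omega\sqrt n\log(\omega n))$ steps, and Step 3 takes $O(\omega n\log(\omega n))$. Summing gives the stated bounds. ∎

For complementarity problems the initial distance disappears from the estimate.

**Corollary.** *Let $M$ be positive semi-definite with $\|M\|\le1$, let* (1) *be solvable, and let $0<\varepsilon<1$. Put $\kappa=\kappa(M)$ and $\Lambda=\log(2\kappa/\varepsilon)$. One can compute an exact solution $u$ of* (1) *with $q$ replaced by some $q'$, where $\|q'-q\|\le\varepsilon\|q\|$. In particular, $\|e(u)\|\le\varepsilon\|q\|$. The number of steps is*

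- *$O(\kappa^{3/2}\Lambda^{9/2})$ in general;*
- *$O(\kappa\Lambda^{7/2})$ if $M$ is a saddle matrix;*
- *$O(\kappa^{1/2}\Lambda^{7/2})$ if $M$ is symmetric.*

*The value of $\kappa$ need not be known.*

*Proof.* We may assume $q\ne0$. By Theorem 1(iii), Theorem 3 applies with $u^0=0$, $R=\kappa\|q\|$ and tolerance $\varepsilon/\kappa$. In the last two cases we use Version II with $\chi=\sqrt2\kappa$, as Theorem 1(ii) permits. The relation $r\in T(u)$ says that $u$ solves (1) with $q'=q-r$. Since $P_\Omega$ is nonexpansive, $\|e(u)\|\le\|r\|$.

If $\kappa$ is unknown, try the values $1,2,4,\dots$ until $\|r\|\le\varepsilon\|q\|$. Every run has a predetermined length and returns $r\in T(u)$, whether or not the guess is valid. The bounds on these lengths grow geometrically, so the last one dominates their sum. ∎

## 5. Examples and Lower Bounds

The examples in this section are analytical. We report no numerical experiments.

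**Example 1.** Let $I=\{1,2\}$, $0<\delta<1$ and

$$M=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\-\delta\end{pmatrix}.$$

Here $\kappa(M)=1$. The method of [12] replaces $u$ by $P_\Omega[u-\gamma\rho g(u)]$, where $g(u)=M^Te(u)+Mu+q$ and $0<\gamma<2$. At $u=(0,t)$ with $0\le t\le1-\delta$ we have

$$e(u)=(0,-\delta),\qquad g(u)=(1-t-\delta,-\delta).$$

The two step-size rules of [12] give $\rho=1/2$ and $\rho=1$. With either rule, $u_1$ stays zero and $t$ grows by less than $2\delta$. Starting from the origin, the residual therefore equals $\delta$ for at least $(1-\delta)/(2\delta)$ iterations. For $\delta=2\varepsilon$, the PC method needs of order $1/\varepsilon$ iterations to reach $\|e(u)\|\le\varepsilon\|q\|$. The Corollary gives $O(\log^{7/2}(2/\varepsilon))$ steps for every $\delta$.

**Example 2.** Version II alone does not give the general bound, because $\chi(M)$ can be of order $\kappa(M)^2$. Let $I=\{1,2\}$, $F=\{3,4\}$, $0<\delta\le1$ and

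$$M=\frac12\begin{pmatrix}0&1&1&0\\-1&0&1&0\\-1&-1&0&\delta\\0&0&-\delta&0\end{pmatrix}.$$

The matrix $2M$ has two double singular values, with product $\delta$ and sum of squares $3+\delta^2$. Its proper principal submatrices containing $F$ have nonzero singular values $\delta$ or $\sqrt{1+\delta^2}$. So $\|M\|\le1$ and $\kappa(M)\le4/\delta$.

The concordant pair $a=(0,1,-1,1/\delta)$, $b=(0,\frac12,0,0)$ has a defect of norm $\delta/2$. A null pair $(\bar a,\bar b)\sqsubseteq(a,b)$ has $\bar a_1=\bar b_1=0$. Rows 4, 1 and 3 of $M\bar a+\bar b=0$ then give $\bar a=0$. Hence

$$\chi(M)\ge2/\delta^2\ge\kappa(M)^2/8.$$

**Example 3.** Consider the transportation problem tested in [12], with $N$ sources and destinations in total and constraint matrix $C$. Then $\|C\|=\sqrt N$. The nonzero singular values of a column submatrix of $C$ are square roots of nonzero Laplacian eigenvalues of a graph on $N$ nodes. By [9] they are at least $2\sin(\pi/(2N))\ge2/N$.

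After scaling, the optimality system has a saddle matrix with $\kappa(M)\le N^{3/2}$. So $\tilde O(N^{3/2})$ steps suffice for all real costs and all feasible supplies and demands. By Theorem 3 the same count holds, for the residual relative to $R$, with capacities and separable convex costs, provided that multipliers exist.

**Lower bounds.** Dereziński, Epperly and Meyer [8, Theorem 2.8] proved the following for dimensions $N$ exceeding a fixed power of $\kappa$. Suppose that a randomized algorithm finds, with probability at least $5/6$, a vector $x$ with $\|Cx-f\|\le\|f\|/N$, for every $f$ and every symmetric $C$ of condition number at most $\kappa$. Then it uses at least a constant times $\kappa\log N$ products with $C$.

Their hard matrices can be scaled to have singular values in $[1/\kappa,1]$. The system $Cx=f$ is then solved by problem (1) with $I=\emptyset$ and either

$$M=\begin{pmatrix}0&-C^T\\C&0\end{pmatrix},\quad q=\begin{pmatrix}0\\-f\end{pmatrix},\qquad\text{or}\qquad M=CC^T,\quad q=-f.$$

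In the second case $x=C^Tu$. These two matrices have $\kappa(M)\le\kappa$ and $\kappa(M)\le\kappa^2$, respectively. Hence the powers $1$ and $1/2$ in the Corollary cannot be lowered, whatever power of $\Lambda$ is allowed.

## 6. Conclusion

For every solvable monotone linear complementarity problem, products with $M$ and $M^T$ and projections give a small relative residual at a cost that is polylogarithmic in the accuracy and independent of $q$. For saddle matrices this cost agrees, up to logarithms, with the worst-case cost of linear equations of the same condition. The slow behaviour of the PC method caused by $q$ can thus be removed without factorizations and with storage proportional to $l$.

The analysis has limits. It assumes exact arithmetic, and it bounds the residual rather than the distance to $\Omega^*$. The number $\kappa(M)$ is a maximum over principal submatrices and can be exponentially large in $l$. We have not tried to minimize the logarithmic factors. Finally, for general positive semi-definite $M$, the optimal power of $\kappa(M)$ lies between $1$ and $3/2$, and we have not determined it.
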